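# Heterogeneity-robust granular instruments with any number of units and any degree of concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian (2023) identifies unit-specific spillovers from uncorrelated shocks and proves that the robust granular instrumental variables (RGIV) estimator is consistent and asymptotically normal when the economy is held fixed. I give a finite-sample theory that leaves the number of units, their sizes, and their shock variances unrestricted. One concentration parameter $\mu$ governs the problem: the aggregate multiplier can be consistently estimated if and only if $\mu\to\infty$. For every linear combination of spillovers, the optimal error is, up to constants, the usual standard error plus the least squares bias divided by $\mu$. An estimator that pools the RGIV moments attains this error, even with far more units than periods, and yields uniformly valid confidence intervals. RGIV itself can fail once the number of units is large relative to $\sqrt T$.

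## 1 Introduction

When each unit responds to a size-weighted aggregate, its own shock moves that aggregate, and least squares overstates the response. Granular instrumental variables (GIV), due to Gabaix and Koijen (2024), address this problem using the shocks themselves. Qian (2023) allows every unit its own spillover coefficient and its own unknown shock variance. That paper's main results are global identification from the $n(n-1)/2$ pairwise orthogonality conditions, and consistency and asymptotic normality of the associated GMM estimator, RGIV.

These results hold the number of units $n$, the sizes, and the variances fixed as the sample length $T$ grows. They are therefore silent on two cases that granular data often present: many units, and one or two units that dominate. The applications in Qian (2023) aggregate the data into four blocks, and scalability is left as an open problem.

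This paper's main contribution is a sharp theory that covers both cases. Let $p_i$ be unit $i$'s share of the variance of the aggregate shock, with $p_1$ the largest, and set
$$\kappa=\sum_{2\le j<k}p_jp_k,\qquad \mu=T\kappa .$$
I study an estimator that pools the pairwise moments into one moment per unit. Once $\mu$ exceeds a constant, its error for any linear combination of spillovers is of order at most
$$\text{standard error}+\frac{|\text{least squares bias}|}{\mu},$$
where the standard error is the one implied by Qian's fixed-$n$ formula. The constants do not depend on $n$, the sizes, the variances, or the spillovers. Fourth moments suffice, and the shocks need not be independent. With independent shocks, the $t$-statistic of each coefficient is within $O(\mu^{-1/4})$ of standard normal.

I then show that the error bound is sharp at every Gaussian parameter value and for every linear combination. In particular, no procedure estimates the multiplier consistently when $\mu$ stays bounded. A change of estimator is also needed: with equal shares, RGIV inflates $1-\phi_S$ by the factor $\sqrt{1+n/T}$. Finally, $\mu$ has a simple sample analogue, which gives confidence intervals that are valid uniformly over the model.

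**Literature.** The pooled moments are not my invention. They are the first-order conditions of the Gaussian likelihood. Baumeister and Hamilton (2023) develop the likelihood approach to GIV, and Chaudhary, Fu, and Zhou (2026) develop optimally weighted instruments for heterogeneous elasticities. Credit for the estimating equations and their fixed-$n$ efficiency belongs to that work. To my knowledge, the existing GIV theory with unrestricted heterogeneity holds the economy fixed. Aquaro, Bailey, and Pesaran (2021) study quasi-likelihood estimation of heterogeneous spatial coefficients in large panels, under conditions that keep identification from deteriorating.

Banafti and Lee (2022) and Gopalan Ramachandran (2026) study large panels with a common elasticity, and the latter classifies instrument strength under power-law sizes. Hahn, He, Liao, and Zhou (2026) allow heterogeneity outside a core of units that share an elasticity. These three papers accommodate latent factors, which I do not.

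Several ideas below have older roots. With many small units, identification resembles the excess-variance argument of Glaeser, Sacerdote, and Scheinkman (1996) and Graham (2008). The equations defining the estimator are those of a symmetric quasi-independence table (Goodman, 1968). The need for three units parallels the three-indicator condition of Anderson and Rubin (1956). The term "bias over concentration parameter" echoes Nagar (1959) and Staiger and Stock (1997). Here it arises from curvature, whose role under weak identification is emphasized by Andrews and Mikusheva (2016).

**Outline.** Section 2 illustrates the results. Section 3 states them. Section 4 covers testing, Section 5 gives extensions, and Section 6 concludes. Appendix A contains the proofs.

## 2 Simple illustration

**Notation.** Sizes $S_i\in(0,1)$ sum to one, and $X_S=\sum_iS_iX_i$. The entrywise product is $\circ$, the $i$th coordinate vector is $\iota_i$, and the vector of ones is $\mathbf 1$.

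### 2.1 Three unit setting

Outcomes follow
$$r_{it}=\phi_ir_{St}+u_{it},\qquad \delta\equiv1-\phi_S>0,\tag{1}$$
so the multiplier is $1/\delta$. Suppose the shocks are uncorrelated with variances $\sigma_i^2$. The variance shares are
$$p_i=\frac{S_i^2\sigma_i^2}{\sum_jS_j^2\sigma_j^2}.$$
Units are labeled so that $p_1$ is largest. The researcher need not know this labeling.

The population regression of $r_{it}$ on $r_{St}$ has slope $b_i=\phi_i+\beta_i$, with bias $\beta_i=\delta p_i/S_i$. The residual variances reveal this bias. With $c_i=S_i\beta_i$,
$$\ell_i\equiv\frac{S_i^2\,\mathbb E(r_{it}-b_ir_{St})^2}{\mathbb E\,r_{St}^2}=c_i\sum_{j\ne i}c_j .$$
For $n=3$ this gives
$$c_1^2=\frac{(\ell_1+\ell_2-\ell_3)(\ell_1+\ell_3-\ell_2)}{2(\ell_2+\ell_3-\ell_1)} .$$
The denominator equals $4\delta^2p_2p_3$, and its sampling error is of order $\delta^2\sqrt{p_2p_3/T}$. Thus $\mu=Tp_2p_3$ plays the role of a first-stage concentration parameter.

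### 2.2 Many units and dominant units

For general $n$ and large $\mu$, the results below imply that the optimal error for $\phi_S$, relative to $\delta$, has order
$$\frac1{\sqrt T}+\frac{|2p_1-1|}{\sqrt\mu}+\frac1\mu .$$
The table gives three cases. In each, $n\ge3$ is arbitrary and $q\le1/4$.

| Variance shares | Order of $\mu$ | Optimal error |
|---|---|---|
| All equal | $T$ | $T^{-1/2}$ |
| $p_1=1-q$, the rest equal | $Tq^2$ | $(q\sqrt T)^{-1}$ |
| $p_1=p_2=(1-q)/2$, the rest equal | $Tq$ | $T^{-1/2}+(Tq)^{-1}$ |

The last row shows what fixed-parameter asymptotics miss. With $q=T^{-3/4}$, the usual standard error has order $T^{-1/2}$, but the best attainable error has order $T^{-1/4}$.

## 3 General model and main results

### 3.1 Assumptions

**Assumption 1 (Baseline model).**

(i) **Model:** Equation (1) holds for $n\ge3$ units with known sizes.

(ii) **Orthogonality:** The matrix $\Omega=\mathbb E[u_tu_t']$ does not depend on $t$ and has diagonal entries $\sigma_i^2>0$. For every $i$, $\mathbb E[u_{it}\sum_{j\ne i}S_ju_{jt}]=0$.

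(iii) **Sampling error:** Let $D=\operatorname{diag}(\sigma_i^2)$ and $\widehat\Omega=T^{-1}\sum_tu_tu_t'$. For all $a,b\in\mathbb R^n$,
$$a'\Omega a\le K\,a'Da,\qquad \mathbb E\big[(a'(\widehat\Omega-\Omega)b)^2\big]\le \frac KT(a'Da)(b'Db).$$

**Assumption 2 (Independent shocks).** Assumption 1(i) holds. The vectors $u_t$ are i.i.d. with independent, mean-zero coordinates. Moreover, $\sigma_i^2>0$ and $\mathbb Eu_{it}^4\le K\sigma_i^4$, where $K\ge3$.

Assumption 2 is Qian's assumption with the kurtosis bound named and the compact parameter space dropped. It implies Assumption 1, because it gives $\mathbb E(a'u_t)^4\le K(a'Da)^2$. Assumption 1 also permits common volatility and serial dependence, subject to (iii). Everything except $K$ may change with $T$.

The target is $w'\phi$ for a nonrandom $w\ne0$. Its least squares bias is $\beta_w=w'\beta$. Put $\lambda_i=w_i/S_i$, and define $\alpha$ and $s$ by
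$$\sum_{j\ne i}p_j(\alpha_i+\alpha_j)=\lambda_i\quad(i=1,\dots,n),\qquad s^2=\sum_{i<j}p_ip_j(\alpha_i+\alpha_j)^2 .\tag{2}$$
Set
$$\mathrm{se}_w=\frac{\delta s}{\sqrt T},\qquad \rho_w=\frac1{\sqrt\mu}+\frac{|\beta_w|}{\mu\,\mathrm{se}_w}.$$

Equation (2) says that $s^2=\lambda'J^{-1}\lambda$ for $J=\operatorname{diag}(1/p_i-2)+\mathbf 1\mathbf 1'$. The matrix $G'WG$ in Qian's Theorem 2 has entries $S_iS_jJ_{ij}/\delta^2$. Hence $\mathrm{se}_w$ is exactly the fixed-$n$ standard error of RGIV under independence.

### 3.2 Pooled estimator

For $z\in\mathbb R^n$, write
$$F_i(z)=z_i\sum_{j\ne i}z_j,\qquad \kappa_i(z)=\sum_{j<k;\ j,k\ne i}z_jz_k .$$
For $z\ge0$, $\kappa_i(z)$ is smallest when $z_i$ is the largest entry. Thus $\kappa=\min_i\kappa_i(p)$.

**Definition 1.** Let $\hat b_i$ be the slope from regressing $r_{it}$ on $r_{St}$ without an intercept, and let
$$\hat\ell_i=\frac{S_i^2\sum_t(r_{it}-\hat b_ir_{St})^2}{\sum_tr_{St}^2}.$$
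Suppose these are well defined and satisfy
$$2\max_i\hat\ell_i<\sum_i\hat\ell_i .\tag{3}$$
Let $\hat c$ solve $F(\hat c)=\hat\ell$ with $\hat\delta\equiv\sum_i\hat c_i>0$. The **pooled estimator** and its diagnostics are
$$\hat\phi_i=\hat b_i-\frac{\hat c_i}{S_i},\qquad \hat\mu=T\,\frac{\sum_i\hat\ell_i-2\max_i\hat\ell_i}{2\hat\delta^2},\qquad \hat\beta_w=w'(\hat b-\hat\phi).$$
The standard error $\widehat{\mathrm{se}}_w$ replaces $(p,\delta)$ by $(\hat c/\hat\delta,\hat\delta)$. In all other cases set $\hat\mu=0$ and define the remaining statistics arbitrarily.

By construction, $\hat\delta=1-\hat\phi_S$. The estimator makes each estimated shock orthogonal to the size-weighted sum of the others. It can be computed by a one-dimensional bisection, described in Appendix A.1.

**Lemma 1 (Identification).** *If $\ell\ge0$ and $2\max_i\ell_i<\sum_i\ell_i$, then $F(c)=\ell$ has exactly one solution with $\sum_ic_i>0$. This solution is nonnegative and has at least three positive entries. Under Assumption 1(i)–(ii), $\phi$ is the only vector $\tilde\phi$ with $\tilde\phi_S<1$ such that*
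$$\mathbb E\Big[(r_{it}-\tilde\phi_ir_{St})\sum_{j\ne i}S_j(r_{jt}-\tilde\phi_jr_{St})\Big]=0\quad\text{for all }i.$$

*Proof.* See Appendix A.1.

Global identification thus needs only $n$ covariance restrictions. The next theorem is the main result.

**Theorem 1 (Finite-sample error).** *Impose Assumption 1. There is a constant $C$, depending only on $K$, with the following property. For every $w\ne0$ and $x\ge1$ with $\mu\ge Cx^2$, with probability at least $1-x^{-2}$, condition (3) holds and*
$$|w'(\hat\phi-\phi)|\le C\Big(x\,\mathrm{se}_w+x^2\frac{|\beta_w|}{\mu}\Big),\qquad \Big|\frac{\hat\delta}{\delta}-1\Big|+\Big|\frac{\hat\mu}{\mu}-1\Big|\le\frac{Cx}{\sqrt\mu}.$$

*Proof.* See Appendix A.3.

**Theorem 2 (Normal approximation).** *Impose Assumption 2, and let $\Phi$ be the standard normal distribution function. For every $w\ne0$,*
$$\sup_z\Big|\mathbb P\Big(\frac{w'(\hat\phi-\phi)}{\widehat{\mathrm{se}}_w}\le z\Big)-\Phi(z)\Big|\le C\rho_w^{1/2},$$
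*where $C$ depends only on $K$. The same bound holds with $\mathrm{se}_w$ in the denominator. For a single coefficient, $\rho_w\le3/\sqrt\mu$. For every $w$, $\rho_w\le1/\sqrt\mu+\sqrt2/(\kappa\sqrt T)$.*

*Proof.* See Appendix A.4.

In a fixed economy, Theorem 2 and the Cramér–Wold device give the same limit distribution as Qian's Theorem 2, so pooling costs no precision. More generally, $\mu\to\infty$ alone gives consistency for the multiplier, in relative terms, and valid inference on each $\phi_i$.

For the converse, consider independent Gaussian shocks and given sizes. Call $(\phi^*,\sigma^*)$ a *neighbor* of $(\phi,\sigma)$ if $\delta^*/\delta$ and all $\sigma_i^*/\sigma_i$ lie in $[1/2,2]$, and the two laws of the whole sample are within $1/4$ in total variation. If a target differs by $d$ between two neighbors, every estimator errs by at least $d/2$ with probability at least $3/8$ under one of them.

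**Theorem 3 (Sharpness).** *There is a universal $c_0>0$ such that the following hold for every $n\ge3$, $T$, $S$, $\phi$ with $\phi_S<1$, and $\sigma>0$.*

*(a) If $\mu\ge1$, then for every $w\neq0$ some neighbor satisfies*
$$|w'(\phi^*-\phi)|\ge c_0\big(\mathrm{se}_w+|\beta_w|/\mu\big).$$
*If $\mu\ge1/c_0$, the values of $\mathrm{se}_w+|\beta_w|/\mu$ at the two parameters agree up to a universal factor.*

*(b) If $\mu\le\bar\mu$, where $\bar\mu\ge1$, then some neighbor satisfies $|\delta^*/\delta-1|\ge c_0/\bar\mu$ and $|\phi_i^*-\phi_i|\ge c_0\beta_i/\sqrt{\bar\mu}$ for all $i$.*

*(c) If $\mu\le1/32$, there are parameters with $\phi_S^*$ arbitrarily negative whose sample laws are within $1/4$ of the true law in total variation.*

*Proof.* See Appendix A.5.

Part (a) matches Theorem 1 term by term. By part (b), consistent estimation of the multiplier, uniformly over neighbors, is possible if and only if $\mu\to\infty$.

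The threshold matters at realistic values. Qian's baseline simulation has sizes $(0.29,0.56,0.14,0.01)$ and equal variances, so $\kappa\approx0.0095$. This gives $\mu\approx22$ at $T=2283$ and $\mu\approx0.95$ at $T=100$. That paper finds undercoverage at $T=100$ and relates it to the number of moments. The value of $\mu$ points to weak identification as another explanation.

### 3.3 RGIV with many units

RGIV minimizes the sum of squared sample correlations between estimated shocks. Theorems 1 and 2 are false for it, even with equal shares.

**Proposition 1.** *Let $S_i=1/n$ and let the $u_{it}$ be i.i.d. $N(0,\sigma^2)$. Suppose $T\to\infty$, $n/\sqrt T\to\infty$, and $\limsup n/T<1$. With probability tending to one, the RGIV objective has a minimizer over $\{\tilde\phi:\tilde\phi_S<1\}$, and every minimizer satisfies*
$$\frac{1-\hat\phi_S^{RGIV}}{1-\phi_S}=\sqrt{1+\frac nT}+o_p\Big(\frac nT\Big).$$

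*Proof.* See Appendix A.6.

In this design the standard error of $\phi_S$ is asymptotic to $\delta/\sqrt{2T}$. The RGIV error, measured in standard errors, therefore diverges. If $n/T$ has a positive limit, RGIV is inconsistent. This is a many-moment bias of the kind studied by Han and Phillips (2006).

## 4 Testing

The statistic $\hat\mu$ is the analogue of a first-stage $F$-statistic. Following the identification-category approach of Andrews and Cheng (2012), choose any $m_T\to\infty$ and define
$$CI_w=\begin{cases}\mathbb R,&\hat\mu<m_T,\\[2pt] w'\hat\phi\pm\big(z_{0.975}\,\widehat{\mathrm{se}}_w+m_T|\hat\beta_w|/\hat\mu\big),&\hat\mu\ge m_T,\end{cases}$$
where $z_{0.975}=\Phi^{-1}(0.975)$.

**Theorem 4 (Uniform coverage).** *For fixed $K$,*
$$\liminf_{T\to\infty}\ \inf\ \mathbb P(w'\phi\in CI_w)\ge0.95,$$
*where the infimum is over all $n$, sizes, spillovers, and shock distributions satisfying Assumption 2, and all $w\ne0$. If $\mu/m_T\to\infty$, the half-length is $(z_{0.975}+o_p(1))\mathrm{se}_w+O_p(m_T|\beta_w|/\mu)$.*

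*Proof.* See Appendix A.7.

For a single coefficient, $CI_w$ is asymptotically the usual Wald interval whenever $\mu/m_T^2\to\infty$. Taking $w=\iota_i-\iota_j$ gives a uniformly valid test of $\phi_i=\phi_j$.

As in Dufour (1997), unbounded intervals cannot be avoided. By Theorem 3(c) and Fatou's lemma, any 95% confidence set for $\phi_S$ is unbounded with probability at least $0.7$ at Gaussian parameters with $\mu\le1/32$.

## 5 Extensions

### 5.1 Observed explanatory variables

**Proposition 2.** *Impose Assumption 2 and add $\psi_i'\mathbf x_t$ to (1). Suppose the $T\times k$ matrix of common controls is independent of the shocks and has rank $k\le T/2$. Apply Definition 1 after residualizing the outcomes on the controls. Then Theorem 1 holds, and the normal approximation in Theorem 2 holds with $\rho_w+\sqrt{k/T}$ in place of $\rho_w$. Theorem 4 holds if $k/T\to0$.*

*Proof.* See Appendix A.8.

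### 5.2 Demand systems

The proofs of Theorems 1, 2, and 4 use only that the regressor equals the sum of the weighted shocks divided by $\delta$. Qian's demand system has this form. Treat the supply equation, with its sign reversed, as an extra unit of weight one. The price is the regressor, and $\delta$ is the supply elasticity minus $\phi_S$. The three theorems then apply with $n+1$ units.

## 6 Discussion

The precision of granular estimates of heterogeneous spillovers is limited by how little variance lies outside the two largest units. A large number of units does not by itself invalidate inference, provided the moments are pooled.

Three limitations remain. First, Assumption 1(ii) generally rules out latent factors, under which Qian shows that the covariance restrictions fail to identify $\phi$. Second, I have not extended the overidentification test or the joint homogeneity test to growing $n$. Third, the constants are not optimized, so the theory does not supply a numerical cutoff for $\hat\mu$.

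## A Main proofs

### A.1 Proof of Lemma 1

Two identities are used throughout:
$$a'F(z)=\sum_{i<j}(a_i+a_j)z_iz_j,\qquad \sum_jF_j(z)-2F_i(z)=2\kappa_i(z).\tag{4}$$

*Existence.* Relabel so that $\ell_1$ is largest. For $a>0$, set
$$d=a+\ell_1/a,\qquad c_1=a,\qquad c_j=\tfrac12\Big(d-\sqrt{d^2-4\ell_j}\Big)\quad(j\ge2).$$
Then $c_i(d-c_i)=\ell_i$ for all $i$. Moreover, $\sum_ic_i=d$ exactly when $a\sum_{j\ge2}c_j=\ell_1$. The left side is continuous in $a$. It tends to $0$ as $a\to0$ and to $\sum_{j\ge2}\ell_j>\ell_1$ as $a\to\infty$. Hence a root exists.

*Uniqueness.* If a solution has sum $d>0$, then $c_i(d-c_i)\ge0$ forces $c_i\ge0$. By (4), every $\kappa_i(c)$ is positive, so at least three entries are positive.

For nonnegative $c$ and $z$, discard indices with $c_i+z_i=0$ and put $\eta_i=(c_i-z_i)/(c_i+z_i)$. Since $(c_i+z_i)(c_j+z_j)(\eta_i+\eta_j)=2(c_ic_j-z_iz_j)$,
$$\eta'\{F(c)-F(z)\}=\tfrac12\sum_{i<j}(c_i+z_i)(c_j+z_j)(\eta_i+\eta_j)^2.\tag{5}$$
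For two solutions, every $\eta_i+\eta_j$ therefore vanishes. With at least three indices, this gives $\eta=0$.

*Identification.* Put $c_i=S_i(b_i-\tilde\phi_i)$, so that $\sum_ic_i=1-\tilde\phi_S$. The weighted residuals $S_i(r_{it}-b_ir_{St})$ sum to zero and are orthogonal to $r_{St}$. Thus $S_i$ times the $i$th moment equals $\mathbb E[r_{St}^2]\{F_i(c)-\ell_i\}$. By Assumption 1(ii), the truth solves these equations and has $c=\delta p$. By (4), $\ell=F(\delta p)$ satisfies the required strict inequality. Uniqueness completes the proof. ∎

### A.2 Preliminary lemmas

The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $K$. Define
$$\|a\|^2=\sum_ip_ia_i^2,\qquad \|z\|_*^2=\sum_i\frac{z_i^2}{p_i},\qquad [a]^2=\sum_{i<j}p_ip_j(a_i+a_j)^2,$$
and let $(M_za)_i=\sum_{j\ne i}z_j(a_i+a_j)$. Cauchy–Schwarz gives
$$\|M_za\|\le\sqrt2\,\|z\|_*[a].\tag{6}$$

If $z\ge0$ has at least three positive entries, then $M_z$ is invertible. Indeed, $\sum_iz_ia_i(M_za)_i=\sum_{i<j}z_iz_j(a_i+a_j)^2$, so $M_za=0$ forces $a=0$ on the support of $z$, and then everywhere. Hence (2) and its sample analogue are well defined.

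Let
$$e=(1,-1,\dots,-1)',\qquad \bar\lambda=p'\lambda=\beta_w/\delta,\qquad \check\lambda=e'(p\circ\lambda).$$
The first lemma shows that $e$ is the only direction that can be weakly identified.

**Lemma 2.** *We have $[a]\le\sqrt2\|a\|$ and $[e]=2\sqrt\kappa$. Every $a$ can be written as $te+\zeta$ with $\sqrt\kappa|t|+\|\zeta\|\lesssim[a]$. Consequently $\|a\|\lesssim[a]/\sqrt\kappa$, and*
$$\sup_{a\ne0}\frac{a'z}{[a]}\asymp\|z\|_*+\frac{|e'z|}{\sqrt\kappa}.\tag{7}$$

*Proof.* Expanding gives $[a]^2=\sum_ip_i(1-2p_i)a_i^2+(p'a)^2\le2\|a\|^2$. The value of $[e]$ follows from the definition.

If $p_1\le1/4$, the expansion also gives $\|a\|^2\le2[a]^2$, so take $t=0$. Otherwise take $t=a_1$. Then $\|\zeta\|^2=\sum_{j\ge2}p_j(a_1+a_j)^2\le4[a]^2$, and $2\sqrt\kappa|t|=[te]\le[a]+[\zeta]\lesssim[a]$.

The decomposition gives the upper bound in (7). The choices $a=\pm e$ and $a_i=z_i/p_i$ give the lower bound. ∎

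The inner product of $a$ and $\alpha$ associated with $[\cdot]$ equals $a'(p\circ\lambda)$. Therefore
$$s=[\alpha]=\sup_{a\ne0}\frac{a'(p\circ\lambda)}{[a]}\asymp\|\lambda\|+\frac{|\check\lambda|}{\sqrt\kappa}.\tag{8}$$
Taking $a=\pm e$ and $a=\pm\mathbf 1$, and using $2p_1\lambda_1=\bar\lambda+\check\lambda$, gives
$$|\check\lambda|\le2\sqrt\kappa\,s,\qquad|\bar\lambda|\le\sqrt2\,s,\qquad p_1|\lambda_1|\le|\bar\lambda|+\sqrt\kappa\,s.\tag{9}$$

Next, rescale the data so that $\sum_iS_i^2\sigma_i^2=1$. This does not change the estimator. Let $v_{it}=S_iu_{it}$, $\Sigma=\mathbb E[v_tv_t']$, and $\widehat\Sigma=T^{-1}\sum_tv_tv_t'$. Then $\Sigma_{ii}=p_i$ and $\Sigma\mathbf 1=p$. Define
$$\widehat V=\mathbf 1'\widehat\Sigma\mathbf 1,\qquad \hat p=\frac{\widehat\Sigma\mathbf 1}{\widehat V},\qquad \widehat L=\frac{\widehat\Sigma}{\widehat V}-\hat p\hat p',\qquad L=\Sigma-pp',$$
$$y_i=\widehat L_{ii}-L_{ii},\qquad Z=\sum_{i<j}(\alpha_i+\alpha_j)\widehat\Sigma_{ij}.$$
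Since $r_{St}=\mathbf 1'v_t/\delta$, we have $S_i(\hat b_i-\phi_i)=\delta\hat p_i$ and $\hat\ell_i=\delta^2\widehat L_{ii}$. From now on write $c=\hat c/\delta$. Then
$$F(c)=F(p)+y,\qquad w'(\hat\phi-\phi)=\delta\,\lambda'(\hat p-c).\tag{10}$$

**Lemma 3.** *Let $\mathcal G=\{|\widehat V-1|\le1/2\}$ and $\mathbb E_{\mathcal G}X=\mathbb E[X1_{\mathcal G}]$. Under Assumption 1,*
$$\mathbb E(\widehat V-1)^2\lesssim\frac1T,\quad \mathbb E_{\mathcal G}y_i^2\lesssim\frac{p_i^2}T,\quad \mathbb E_{\mathcal G}(e'y)^2\lesssim\frac\kappa T,\quad \mathbb E_{\mathcal G}(\hat p_i-p_i)^2\lesssim\frac{p_i}T,\quad \mathbb EZ^2\lesssim\frac{s^2}T.$$

*Proof.* I first show that both $H=\widehat\Sigma-\Sigma$ and $H=(\widehat L-L)1_{\mathcal G}$ satisfy
$$\mathbb E(a'Hb)^2\lesssim\|a\|^2\|b\|^2/T\quad\text{for all }a,b.\tag{11}$$
For the first matrix, this is Assumption 1(iii).

For the second, take $\|a\|=\|b\|=1$. Let $\Delta$ be the largest entrywise error in the sample second-moment matrix of $(a'v_t,b'v_t,\mathbf 1'v_t)$. Then $\mathbb E\Delta^2\le6K/T$, and the population entries are at most $K$ in absolute value. On $\mathcal G\cap\{\Delta\le1\}$, $a'\widehat Lb$ is a Lipschitz function of that matrix. On $\mathcal G\cap\{\Delta>1\}$, Cauchy–Schwarz gives $|a'\widehat Lb|\le4(K+\Delta)$. In both cases $|a'(\widehat L-L)b|\lesssim\Delta$, which proves (11).

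The first two claims follow from (11). So does the fourth, because $\hat p_i-p_i=(\iota_i-p_i\mathbf 1)'(\widehat\Sigma-\Sigma)\mathbf 1/\widehat V$.

For the others, use a standard decoupling argument. Split $\{2,\dots,n\}$ into $I$ and $I^c$ by independent fair coin flips. Then
$$\sum_{2\le j<k}H_{jk}=2\,\mathbb E_I[\mathbf 1_I'H\mathbf 1_{I^c}],\qquad \mathbb E_I\big[\|\mathbf 1_I\|^2\|\mathbf 1_{I^c}\|^2\big]=\kappa/2.$$
By Jensen's inequality and (11), $\mathbb E(\sum_{2\le j<k}H_{jk})^2\lesssim\kappa/T$. The rows of $\widehat L-L$ sum to zero, so $e'y=2\sum_{2\le j<k}(\widehat L-L)_{jk}$. This proves the third claim.

Finally, write $\alpha=te+\zeta$ as in Lemma 2 and take $H=\widehat\Sigma-\Sigma$. Since $\sum_{j\ne i}\Sigma_{ij}=0$ for each $i$,
$$Z=-2t\sum_{2\le j<k}H_{jk}+\zeta'H\mathbf 1-\sum_i\zeta_iH_{ii}.$$
Its $L^2$ norm is $\lesssim(\sqrt\kappa|t|+\|\zeta\|+\sum_ip_i|\zeta_i|)/\sqrt T\lesssim s/\sqrt T$. ∎

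Fix $x\ge1$, and put
$$\tau=x/\sqrt T,\qquad \varepsilon=x/\sqrt\mu=\tau/\sqrt\kappa .$$
Note that $\tau\le\varepsilon$. Assume $\varepsilon$ is below a small constant depending on $K$. By Lemma 3 and Markov's inequality, there is an event $\mathcal E_x\subset\mathcal G$ of probability at least $1-x^{-2}$ on which
$$\begin{gathered}|\widehat V-1|\lesssim\tau,\qquad\|y\|_*\lesssim\tau,\qquad|e'y|\lesssim\sqrt\kappa\,\tau,\qquad\|\lambda\circ y\|_*\lesssim\|\lambda\|\tau,\\ |Z|\lesssim s\tau,\qquad\sum_i|\alpha_i|(\hat p_i-p_i)^2\lesssim\|\alpha\|\tau^2.\end{gathered}\tag{12}$$

None of these bounds involves a maximum over units, which is why $n$ is unrestricted. The next lemma shows that $c$ lies within $\tau$ of a particular hyperbola through $p$, although it may be as far as $\varepsilon$ from $p$ itself.

**Lemma 4.** *On $\mathcal E_x$, condition (3) holds, and there is $\gamma=1+O(\varepsilon)$ such that*
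$$c=c^0+R,\qquad c^0=(\gamma p_1,\,p_2/\gamma,\dots,p_n/\gamma)',\qquad\|R\|_*\lesssim\tau.$$
*Moreover, $|c_i-p_i|\lesssim\varepsilon p_i+|y_i|$ for every $i$, $\hat\delta/\delta=1+O(\varepsilon)$, and $\hat\mu/\mu=1+O(\varepsilon)$.*

*Proof.* By (7) and (12), $|a'y|\lesssim\tau[a]$ for all $a$ simultaneously. Take $a=\mathbf 1-2\iota_i$, for which $[a]=2\sqrt{\kappa_i(p)}$. Since $\kappa_i(p)\ge\kappa$,
$$\tfrac12a'\{F(p)+y\}=\kappa_i(p)\{1+O(\varepsilon)\}>0.$$
Thus (3) holds, and $\kappa_i(c)=\kappa_i(p)\{1+O(\varepsilon)\}$ uniformly in $i$.

Apply (5) with $z=p$. Since $c\ge0$, it gives $[\eta]^2/2\le\eta'y\lesssim\tau[\eta]$. By Lemma 2, $\eta=te+\zeta$ with $|t|\lesssim\varepsilon$ and $\|\zeta\|\lesssim\tau$. Set $\gamma=(1+t)/(1-t)$. The definition of $\eta$ gives
$$(1-te_i)R_i=(c_i+p_i)\zeta_i.\tag{13}$$

We may assume $|t|\le1/4$, so that $|\zeta_i|\le5/4$. Indices with $|\zeta_i|\le1/4$ have $|\eta_i|\le1/2$ and hence $p_i/3\le c_i\le3p_i$. Their total $p$-mass is at least $1-16\|\zeta\|^2\ge1/2$. Any other index therefore has $\sum_{j\ne i}c_j\ge1/6$, and so $c_i\le6F_i(c)\le6(p_i+|y_i|)$. In both cases (13) yields $|R_i|\lesssim p_i|\zeta_i|+|y_i|$. Hence $\|R\|_*\lesssim\tau$.

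It follows that $\sum_i|c_i-p_i|\le\|c-p\|_*\lesssim\varepsilon$. This proves the claims for $\hat\delta/\delta=\sum_ic_i$ and $\hat\mu=T\min_i\kappa_i(c)/(\sum_ic_i)^2$.

If $p_i\le1/2$, the coordinate bound follows from $c_i=\{p_i(1-p_i)+y_i\}/\{1-p_i+O(\varepsilon)\}$. If $p_i>1/2$, it follows from $|c_i-p_i|\lesssim\varepsilon$. ∎

### A.3 Proof of Theorem 1

Work on $\mathcal E_x$. By (2) and (4), for every $z$,
$$\alpha'F(p+z)=\alpha'F(p)+\lambda'z+\alpha'F(z).$$
Apply this at $z=\hat p-p$ and at $z=c-p$, and subtract. Since $\hat p$ sums to one,
$$F_i(\hat p-p)=-(\hat p_i-p_i)^2,\qquad F_i(\hat p)-F_i(c)=\hat p_i(1-\hat p_i)-\widehat L_{ii}=\sum_{j\ne i}\widehat\Sigma_{ij}/\widehat V .$$
This gives the exact identity
$$\lambda'(\hat p-c)=\frac Z{\widehat V}+\sum_i\alpha_i(\hat p_i-p_i)^2+\alpha'F(c-p).$$

By (12) and $\|\alpha\|\lesssim s/\sqrt\kappa$, the first two terms sum to $Z+O(s\varepsilon\tau)$.

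For the third, note that $\alpha'F(z)=\frac12z'M_z\alpha$. By (6) and Lemma 4, replacing $c-p$ by $c^0-p$ changes this term by $O(s\varepsilon\tau)$. Next,
$$\alpha'F(c^0-p)=(\gamma-1)(\gamma^{-1}-1)\,p_1\lambda_1+(\gamma^{-1}-1)^2\sum_{2\le j<k}p_jp_k(\alpha_j+\alpha_k).$$
The last sum is at most $\sqrt\kappa\,s$ in absolute value. By (9), the whole display is $O(\varepsilon^2|\bar\lambda|+s\varepsilon\tau)$.

Combining these bounds with (10),
$$|w'(\hat\phi-\phi)-\delta Z|\lesssim x^2\Big(\frac{\mathrm{se}_w}{\sqrt\mu}+\frac{|\beta_w|}\mu\Big)=x^2\rho_w\,\mathrm{se}_w.\tag{14}$$
Since $|\delta Z|\lesssim x\,\mathrm{se}_w$ and $x\le\sqrt\mu$, the first bound of the theorem follows. The remaining claims are in Lemma 4. ∎

### A.4 Proof of Theorem 2

*Standard error.* Work on $\mathcal E_x$. The value of $s$ in (2) is unchanged when $p$ is multiplied by a positive scalar. Its sample version $\hat s$ can therefore be computed at
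$$\tilde c=\gamma c=p+\omega\iota_1+\tilde R,\qquad|\omega|\lesssim\varepsilon p_1,\qquad\|\tilde R\|_*\lesssim\tau.$$
Let $M_{\tilde c}\tilde\alpha=\lambda$. Then
$$M_p(\alpha-\tilde\alpha)=f\equiv\omega M_{\iota_1}\tilde\alpha+M_{\tilde R}\tilde\alpha .$$
Equation (8), applied to $f$, gives $[\alpha-\tilde\alpha]\lesssim\|f\|+|e'(p\circ f)|/\sqrt\kappa$.

By (6), $\|M_{\tilde R}\tilde\alpha\|\lesssim\tau[\tilde\alpha]$, so this part of $f$ contributes $O(\varepsilon[\tilde\alpha])$. The vector $M_{\iota_1}\tilde\alpha$ has first entry zero and $j$th entry $\tilde\alpha_1+\tilde\alpha_j$. Hence
$$\|M_{\iota_1}\tilde\alpha\|\le\frac{[\tilde\alpha]}{\sqrt{p_1}},\qquad e'(p\circ M_{\iota_1}\tilde\alpha)=-(M_p\tilde\alpha)_1=-\lambda_1+(M_{\tilde R}\tilde\alpha)_1 .$$
Also $p_1|(M_{\tilde R}\tilde\alpha)_1|\le\|M_{\tilde R}\tilde\alpha\|$. Together these give
$$[\alpha-\tilde\alpha]\lesssim\varepsilon[\tilde\alpha]+\varepsilon p_1|\lambda_1|/\sqrt\kappa .$$
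By (9), the last term is at most $x\rho_ws$. Since $\varepsilon$ is small and $\varepsilon\le x\rho_w$, we obtain $[\alpha-\tilde\alpha]\lesssim x\rho_ws$.

Now write $\hat s^2=\tilde\alpha'(p\circ\lambda)+\tilde\alpha'h$ with $h=\lambda\circ(\tilde c-p)$. By (8), the first term differs from $s^2$ by at most $s[\alpha-\tilde\alpha]$. Lemma 4, (8), and (12) give
$$\|h\|_*\lesssim\varepsilon s,\qquad|e'h|\le|\omega\lambda_1|+\|\lambda\|\|\tilde R\|_*\lesssim\sqrt\kappa\,x\rho_ws .$$
By (7), $|\hat s^2-s^2|\lesssim s^2x\rho_w(1+x\rho_w)$. Whether or not $x\rho_w\le1$, this implies $|\hat s-s|\lesssim x\rho_ws$.

Next, $\hat\beta_w=\delta\lambda'c$, and Lemma 4 and (9) give $|\lambda'(c-p)|\lesssim\varepsilon|\bar\lambda|+s\tau$. Thus on $\mathcal E_x$,
$$|\widehat{\mathrm{se}}_w-\mathrm{se}_w|\lesssim x\rho_w\,\mathrm{se}_w,\qquad|\hat\beta_w-\beta_w|\lesssim\varepsilon|\beta_w|+x\,\mathrm{se}_w.\tag{15}$$

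*Normality.* Under Assumption 2, $Z$ is the average of the i.i.d. variables $Z_t=\sum_{i<j}(\alpha_i+\alpha_j)v_{it}v_{jt}$, which have mean zero and variance $s^2$. The terms $d_j=v_{jt}\sum_{i<j}(\alpha_i+\alpha_j)v_{it}$ are martingale differences in $j$. The Burkholder and Minkowski inequalities give
$$(\mathbb EZ_t^4)^{1/2}\lesssim\sum_j(\mathbb Ed_j^4)^{1/2}\le Ks^2 .$$
By the Berry–Esseen theorem, the distribution function of $\delta Z/\mathrm{se}_w$ is within $O(T^{-1/2})$ of $\Phi$, and $T^{-1/2}\le\rho_w$.

We may assume $\rho_w$ is small, since otherwise the claim is trivial. Take $x=\rho_w^{-1/4}$, so that $\varepsilon\le\rho_w^{3/4}$. By (14) and (15), outside an event of probability at most $\rho_w^{1/2}$ the $t$-statistic equals
$$\frac{\delta Z/\mathrm{se}_w+O(\rho_w^{1/2})}{1+O(\rho_w^{3/4})}.$$
The bound follows because $\sup_z|\Phi((1+a)z+b)-\Phi(z)|\lesssim|a|+|b|$ for $|a|\le1/2$. The same argument covers the denominator $\mathrm{se}_w$.

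Finally, $|\beta_w|/(\mu\,\mathrm{se}_w)=|\bar\lambda|/(\kappa s\sqrt T)$. For a single coefficient, $|\bar\lambda|=|\check\lambda|$. Both bounds on $\rho_w$ now follow from (9). ∎

### A.5 Proof of Theorem 3

The argument is Le Cam's two-point method. Keep the normalization of A.2. For $z$ with $\sum_iz_i>0$, put $\theta=z-p$ and $\phi_i^*=\phi_i-\delta\theta_i/S_i$. Then
$$\delta^*=\delta\sum_iz_i,\qquad w'(\phi^*-\phi)=-\delta\lambda'\theta .$$
Under the true law, the variables $v_{it}^*=S_i(r_{it}-\phi_i^*r_{St})=v_{it}+\theta_i\mathbf 1'v_t$ satisfy
$$\operatorname{Var}(v_{it}^*)=p_i(1-p_i)+z_i^2,\qquad\operatorname{Cov}(v_{it}^*,v_{jt}^*)=z_iz_j-p_ip_j\quad(i\ne j).$$
Choose $\sigma^*$ so that $(S_i\sigma_i^*)^2$ equals this variance.

The map $r_t\mapsto v_t^*$ is invertible because $\delta^*>0$. Under the alternative law, $v_t^*$ has the same variances and independent coordinates. Let $I+N$ be its correlation matrix under the true law, and let $\chi=\sum_{i<j}N_{ij}^2$. The Kullback–Leibler divergence between the sample laws is $-\frac T2\log\det(I+N)$.

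Suppose $\chi\le1/(8T)$. Then the eigenvalues of $N$ lie in $[-1/2,1/2]$ and sum to zero. Since $a-\log(1+a)\le a^2$ on that interval, the divergence is at most $T\chi\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

*First family.* Take $\theta=h\,(p\circ\lambda)/\|\lambda\|$ with $h=h_0/\sqrt T$, where $h_0$ is a small universal constant. Then $\|\theta\|_*=h$, so $\sigma_i^*/\sigma_i$ and $\delta^*/\delta$ lie in $[1-h,1+h]$. The covariances are $\theta_ip_j+\theta_jp_i+\theta_i\theta_j$, so $\chi\lesssim h^2$. This is a neighbor, and $\lambda'\theta=h_0\|\lambda\|/\sqrt T$.

*Second family.* Take $z_i=p_i\exp(he_i)$. The ratios $\sigma_i^*/\sigma_i$ and $\delta^*/\delta$ lie between $\exp(-|h|)$ and $\exp(|h|)$. All covariances involving unit 1 vanish. For $j\ge2$, the variance is at least $p_j/2$. Therefore
$$\chi\le4\kappa\{1-\exp(-2h)\}^2,\qquad\lambda'\theta=\check\lambda\sinh h+\bar\lambda(\cosh h-1).\tag{16}$$
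For a suitable sign of $h$, $|\lambda'\theta|\ge|\check\lambda||h|+|\bar\lambda|h^2/2$.

(a) Take $|h|=h_0/\sqrt\mu$ in the second family, which gives a neighbor. By (8), the better of the two families has $|\lambda'\theta|\gtrsim s/\sqrt T+|\bar\lambda|/\mu$, as claimed.

For the last statement of (a), note that $\mu^*\asymp\mu$. Apply (15) and Lemma 4 with $x=2$. For a large universal $C'$ and large $\mu$, the statistic $\widehat{\mathrm{se}}_w+C'|\hat\beta_w|/\hat\mu$ is within a universal factor of $\mathrm{se}_w+|\beta_w|/\mu$ with probability at least $3/4$. The corresponding statement holds at the neighbor. The two events intersect because the laws are within $1/4$, so the two rates are comparable.

(b) Use the second family with $\lambda=\mathbf 1$ and $|h|=h_0/\sqrt{\bar\mu}$. Then $|\delta^*/\delta-1|=|\mathbf 1'\theta|\ge h^2/2$, and $|\theta_i|\ge p_i|h|/2$ for every $i$.

(c) Let $h\to\infty$ in the second family. By (16), $\chi\le4\kappa\le1/(8T)$ for all $h>0$, while $\delta^*\to\infty$. ∎

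### A.6 Proof of Proposition 1

Notation here is local, $|\cdot|$ is the Euclidean norm, and constants may depend on $\limsup n/T$. All bounds hold with probability tending to one. Put $\nu=n/T$, so that $1/n$ and $T^{-1/2}$ are $o(\nu)$. Let $\Gamma$ be the matrix of uncentered sample correlations of the least squares residuals, and let $H_{ij}=\Gamma_{ij}^2$.

*Residuals.* Take $\sigma=1$. The residual series are the cross-sectionally demeaned shock series, projected off the mean series. The mean is independent of the demeaned series. Hence the Gram matrix of the residuals has the law of that of $d_i=\xi_i-\bar\xi$, where the $\xi_i$ are i.i.d. $N(0,I_{T-1})$. Chi-square tail bounds give $|d_i|^2=T\{1+o_p(1)\}$ uniformly in $i$.

The nonzero eigenvalues of this Gram matrix are the squared singular values of a $(T-1)\times(n-1)$ standard Gaussian matrix. Those singular values lie within $\sqrt{n-1}+a$ of $\sqrt{T-1}$ with probability at least $1-2\exp(-a^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Thus $\Gamma$ has a one-dimensional kernel, and its other eigenvalues are bounded above and away from zero. The kernel is spanned by the unit vector $q$ with $q_i^2=\hat\ell_i/\sum_j\hat\ell_j=O(1/n)$.

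For fixed $i$, the vectors $d_j+d_i/(n-1)$, $j\ne i$, are the deviations of those $\xi_j$ from their own mean. They sum to zero and are independent of $d_i$. Hence
$$\sum_{j\ne i}\frac{(d_i'd_j)^2}{|d_i|^2}=\frac{|d_i|^2}{n-1}+U_i,\qquad U_i\sim\chi^2_{n-2}.$$
By a union bound, this is $n\{1+o_p(1)\}$ uniformly in $i$. Therefore
$$\Delta\equiv\max_i|(H\mathbf 1)_i-1-\nu|+1/n=o_p(\nu).$$
By Lemma 3, $\sum_i\hat\ell_i=\delta^2(1-1/n+\mathbf 1'y)=\delta^2\{1+o_p(\nu)\}$.

*Objective.* For a candidate $\tilde\phi$, put $c_i=S_i(\hat b_i-\tilde\phi_i)$ and $z_i=c_i/\sqrt{\hat\ell_i+c_i^2}$. The correlation between estimated shocks $i$ and $j$ is $z_iz_j+\sqrt{(1-z_i^2)(1-z_j^2)}\,\Gamma_{ij}$. Let $m_i=z_i^2$, $X=\sum_im_i$, and $g_i=z_i\sqrt{1-m_i}$. Up to a positive factor and an additive constant, the RGIV objective is
$$Q(z)=X^2-2m'H\mathbf 1+2g'\Gamma g+m'Hm .$$

Minimize $Q$ over the closed cube $[-1,1]^n$. The point with $g=\sqrt{1+\nu}\,q$ and $m_i=O(1/n)$ has $Q\le-(1+\nu)^2+O(\Delta)$. At every point,
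$$Q\ge(X-1-\nu)^2-(1+\nu)^2-2\Delta X+2g'\Gamma g+m'Hm .$$
Thus any minimizer has $X=1+\nu+o_p(1)$, $g'\Gamma g=O(\Delta)$, and $|m|^2\le m'Hm=O(\Delta)$. In particular, it is interior.

Put $f_i=g_im_i/(1-m_i)$, so that $|f|^2=O(\Delta)$. Differentiating $Q(az)$ at $a=1$ gives
$$X^2-m'H\mathbf 1+m'Hm+g'\Gamma(g-f)=0 .$$
Hence $X=1+\nu+O(\Delta)$. Since $|g|^2=X-|m|^2$, the spectral bound on $\Gamma$ gives $(q'g)^2=1+\nu+O(\Delta)$. Also $|q'f|\lesssim n^{-1/2}|g||m|=O(\Delta)$. Therefore
$$1-\tilde\phi_S=\sum_ic_i=\Big(\sum_i\hat\ell_i\Big)^{1/2}q'(g+f)=\pm\delta\big\{\sqrt{1+\nu}+o_p(\nu)\big\}.$$
Because $Q(-z)=Q(z)$, minimizers with the positive sign exist. They are exactly the minimizers subject to $\tilde\phi_S<1$. ∎

### A.7 Proof of Theorem 4

Take any sequence of models and weights. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\mu$ is bounded.* If (3) fails, then $\hat\mu=0$. Otherwise let $l_i=\widehat L_{ii}=F_i(c)$. Since $l_i\le c_i\sum_jc_j$, we have $\kappa_1(l)\le(\sum_jc_j)^2\kappa_1(c)$. Thus
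$$\hat\mu\le\frac{T\kappa_1(c)}{(\sum_jc_j)^2}\le\frac{T\kappa_1(c)^2}{\kappa_1(l)}.$$

By (4) and Lemma 3, $\kappa_1(c)=\kappa-e'y/2=O_p(\kappa+\sqrt{\kappa/T})$. For $j\ge2$, $L_{jj}\ge p_j/2$, so Lemma 3 gives $\mathbb P(\mathcal G,\ l_j<p_j/4)\lesssim1/T$. On $\mathcal G$, the pairs $2\le j<k$ containing such an index therefore have expected total $p_jp_k$-weight $O(\kappa/T)$. By Markov's inequality, $\kappa_1(l)\ge\kappa/32$ with probability tending to one.

Hence $\hat\mu=O_p(\mu+1)=O_p(1)$, and $CI_w=\mathbb R$ with probability tending to one.

*Case 2: $\mu\to\infty$.* Write $B=|\beta_w|/\mu$. By (14), (15), and Lemma 4,
$$w'(\hat\phi-\phi)=\delta Z+o_p(\mathrm{se}_w)+O_p(B),\qquad\widehat{\mathrm{se}}_w=\mathrm{se}_w+o_p(\mathrm{se}_w)+O_p(B),$$
$$|\hat\beta_w|/\hat\mu=B\{1+o_p(1)\}+O_p(\mathrm{se}_w/\mu).$$
Replacing $m_T$ in the half-length by $m_T'=\min(m_T,\sqrt\mu)$ can only shorten the interval. The half-length is thus at least
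$$\{z_{0.975}+o_p(1)\}\,\mathrm{se}_w+m_T'B\{1+o_p(1)\}.$$
Since $m_T'\to\infty$ and $\delta Z/\mathrm{se}_w\to_dN(0,1)$, the limit inferior of coverage is at least $0.95$. The same displays give the stated length when $\mu/m_T\to\infty$. ∎

### A.8 Proof of Proposition 2

Condition on the controls. Let $P$ be the projection onto their span and $Q=I-P$. The residualized data satisfy (1) with residualized shocks. The statistics in Definition 1 do not change when the second-moment matrix is rescaled, so the preceding proofs apply with
$$\widehat\Sigma=\frac1{T-k}\sum_{t,t'}Q_{tt'}v_tv_{t'}' .$$

This matrix has mean $\Sigma$. In $a'\widehat\Sigma b$, the terms belonging to distinct sets $\{t,t'\}$ are uncorrelated, and $\sum_{t,t'}Q_{tt'}^2=T-k$. Hence its variance is at most $K\|a\|^2\|b\|^2/(T-k)$. This gives (11), and with it Theorem 1, (14), and (15).

Let $A$ have zero diagonal and off-diagonal entries $(\alpha_i+\alpha_j)/2$. Then
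$$(T-k)Z=\sum_tZ_t-\sum_{t,t'}P_{tt'}v_t'Av_{t'} .$$
The last sum has mean zero and variance $s^2\sum_{t,t'}P_{tt'}^2=ks^2$. Thus $\sqrt TZ/s$ differs from $\sum_tZ_t/(s\sqrt T)$ by $O(\sqrt{k/T})$ in $L^2$. Repeat A.4 with $x=(\rho_w+\sqrt{k/T})^{-1/4}$, bounding this extra term by Chebyshev's inequality. If $k/T\to0$, A.7 applies unchanged. ∎
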